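\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}

\title{Group selection of change points in functional data sequences:\\
a counterexample and a short proof of corrected consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fang and Liu proposed the GS-PF method for detecting multiple change points in functional data sequences. Their main theorem asserts that its group selection stage recovers the number and the exact locations of the changes with probability tending to one. In this article we show that the theorem is false as stated: its assumptions admit Gaussian models in which no estimator achieves this. We then replace one assumption, the signal condition, and give a short proof of both conclusions for the same estimator. The proof shows that group selection thresholds each difference of consecutive curves separately, and finishes with a union bound. For $T$ curves, $K$ basis functions and a well-conditioned design, the corrected theorem requires jumps of order $\sqrt{K+\log T}$ times the noise level. We prove that no method can improve this order under the original noise assumption.
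\end{abstract}

\section{Introduction}

A sequence of curves recorded over time may change its mean at unknown moments, and a basic task of functional data analysis is to count and locate these moments. A single change is commonly handled with CUSUM statistics \cite{berkes,aue}, and several changes with binary segmentation and its variants \cite{rice,madrid}. Another approach treats the increments of the mean as sparse regression coefficients and selects them with a penalty \cite{harchaoui,chan}.

Fang and Liu \cite{fangliu} follow the regression approach in their Group Selection and Partial $F$-test (GS-PF) method. They difference the curves, expand the differences in a basis, and select time points with the group version of the minimax concave penalty (MCP) \cite{zhang}. Their Theorem 1 states that this stage is consistent under three assumptions (A1)--(A3), with no condition on the spacing of the changes. The proof is referred to an appendix, which is not part of the arXiv text available to us.

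The closest proved result that we know is the oracle property of the group MCP, due to Huang, Breheny and Ma \cite[Theorem 4.1 and Corollary 4.1]{hbm}. That argument uses strict convexity of the criterion, constructs the oracle least squares estimator, and verifies the Karush--Kuhn--Tucker (KKT) conditions for it with chi-square tail bounds. It covers general designs and identifies the estimator itself, not only its support. It assumes independent Gaussian errors, however, and differenced errors are dependent.

We set out to give a simpler proof of the theorem of Fang and Liu. No proof of the printed statement can be given, because that statement is false. We establish three things instead. Firstly, we give a counterexample that applies to every estimator (Theorem \ref{th:false}). Secondly, we keep the estimator, (A1), (A2) and both conclusions, replace (A3), and prove the resulting theorem with an explicit error bound (Theorem \ref{th:main}). The proof uses no oracle estimator, no KKT system and no chi-square bound. It expands one square and takes a union bound. Lastly, we show that the new signal condition has the best possible order for well-conditioned designs (Theorem \ref{th:opt}).

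The tools are classical. Our criterion for a block to vanish is the one known for the group LASSO \cite{yuanlin}, and for orthonormal groups it can be read from the closed form in \cite[Section 2.3]{hbm}. Support recovery by thresholding is studied in depth in \cite{bnst,gao,bmnt}, and the covering argument is standard \cite{vershynin}. The counterexample uses Le Cam's two-point method, as do known lower bounds for change point localization \cite{wyr,verzelen}. Our lower bound disguises a sparse signal as noise, a device used for the sparse vector model in \cite{ccnt}.

Section 2 recalls the model and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are given in the appendix.

\section{The group selection framework for functional sequences}

\subsection{The multiple change points model}

Curves $f_t=\mu_t+\epsilon_t$, $t=1,\dots,T$, with $T\ge2$ and centered noise, are observed on a grid $x_1<\dots<x_d$. We identify each curve with its vector of values in $\R^d$, write $\|\cdot\|$ for the Euclidean norm, and put $n=Td$. With the convention $f_0=\mu_0=\epsilon_0=0$, differencing gives
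\[
y_t=\beta_t+\xi_t,\qquad y_t=f_t-f_{t-1},\quad \beta_t=\mu_t-\mu_{t-1},\quad \xi_t=\epsilon_t-\epsilon_{t-1}.
\]
The set of change points, its size and the smallest jump are
\[
A=\{t:\beta_t\neq0\},\qquad M=|A|,\qquad \Delta=\min_{t\in A}\|\beta_t\|,
\]
with $\Delta=\infty$ if $M=0$. As in \cite{fangliu}, the index $1$ belongs to $A$ when $\mu_1\ne0$.

Let $B$ and $B''$ be the $d\times K$ matrices holding the grid values of basis functions $b_1,\dots,b_K$ and of their second derivatives. The matrix $B$ has rank $K$, and each $\beta_t$ is assumed to lie in its column space $V$. We write $P$ for the orthogonal projection onto $V$.

\subsection{The group selection (GS) stage}

Given $\lambda,\eta>0$, take the Cholesky factorization $\lambda B^\top B+\eta B''^\top B''=L^\top L$ and put $Z=BL^{-1}$. Define the true coefficients $\alpha_t^0\in\R^K$ by $\beta_t=Z\alpha_t^0$. The design matrix of \cite{fangliu} is block diagonal with $T$ copies of $Z$. Its criterion, equation (8) there, therefore has the form
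\begin{equation}\label{eq:crit}
Q(\alpha)=\sum_{t=1}^T\Big\{\frac w2\|y_t-Z\alpha_t\|^2+\rho(\|\alpha_t\|)\Big\},
\qquad
\rho(r)=\ell\int_0^r\Big(1-\frac{u}{\gamma\ell}\Big)_+du .
\end{equation}
Since $Z$ has full column rank, $Q$ attains its minimum. For any minimizer $\hat\alpha$, set $\hat A=\{t:\hat\alpha_t\ne0\}$ and $\hat M=|\hat A|$.

\begin{remark}\label{rem:conv}
Three conventions in \cite{fangliu} can be read in more than one way, and we cover each reading.
\begin{itemize}
\item The printed criterion has $w=2$, while the customary normalization \cite{hbm} is $w=1/n$. We allow any $w\ge1/n$.
\item The level of the penalty is $\lambda$ where the MCP is defined, while (A3) below suggests $\sqrt d\,\lambda\eta$. We allow any level $\ell>0$.
\item The printed block is $BL$, while the change of variables produces $BL^{-1}$. Our theorems hold for both.
\end{itemize}
\end{remark}

\section{Theoretical results}

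Limits are taken as $n\to\infty$, and every quantity may depend on $n$. The basis and the tuning parameters are nonrandom. Let $\cmin$ and $\cmax$ be the extreme eigenvalues of $Z^\top Z/n$, which are also those of the normalized Gram matrix of the full design.

\subsection{The original statement}

The assumptions of \cite{fangliu} are the following.
\begin{itemize}
\item[(A1)] For some $C>0$, the stacked noise $\epsilon\in\R^n$ satisfies $\Pr(|v^\top\epsilon|>s\|v\|)\le2e^{-Cs^2}$ for all $v\in\R^n$ and $s>0$.
\item[(A2)] $\gamma\ge1/\cmin$.
\item[(A3)] With $\alpha_*^0=\min_{t\in A}\|\alpha^0_t\|/\sqrt d$, one has $\alpha^0_*=\gamma\lambda\eta+o(n^{-q})$ and $\lambda\eta=o(n^{-q})$, where $q\in[0,1]$.
\end{itemize}

\begin{claim}[{\cite[Theorem 1]{fangliu}}]
Under (A1)--(A3),
\begin{equation}\label{eq:concl}
\Pr(\hat M=M)\to1\qquad\text{and}\qquad\Pr\big(d_H(\hat A,A)=0\big)\to1 .
\end{equation}
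\end{claim}

Here $d_H$ is the Hausdorff distance, which vanishes exactly when the two sets coincide. Thus \eqref{eq:concl} is equivalent to $\Pr(\hat A=A)\to1$. This equivalence also holds for the one-sided distance used in the simulations of \cite{fangliu}, since an inclusion between finite sets of equal size is an equality.

The difficulty is that (A3) never compares the jumps or the penalty with the noise. Let $\Phi$ denote the standard normal distribution function.

\begin{theorem}\label{th:false}
Fix $\delta>0$, and let $d\ge1$ and $2\le m<T$ be arbitrary. Take $K=1$, $b_1\equiv1$, independent $N(0,1)$ errors $\epsilon_t(x_j)$, and $h=\delta/\sqrt d$. Let $\Pr_1,\Pr_2,\Pr_3$ be the models whose mean curves are the constants
\[
\mu_t^{(1)}=h\,1\{t\ge m\},\qquad \mu_t^{(2)}=h\,1\{m\le t<T\},\qquad \mu_t^{(3)}=h\,1\{t\ge m+1\}.
\]
There is one choice of $(\lambda,\eta,\gamma)$ for which all three models satisfy (A1)--(A3), for every $q\in[0,1]$. Nevertheless, every estimator $\tilde A$ of $A$ satisfies
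\[
{\Pr}_1(|\tilde A|\ne M)+{\Pr}_2(|\tilde A|\ne M)\ge2\Phi(-\delta/2),
\qquad
{\Pr}_1(\tilde A\ne A)+{\Pr}_3(\tilde A\ne A)\ge2\Phi(-\delta/2).
\]
In particular, each of the two conclusions of the Claim is false.
\end{theorem}

As the bounds hold for every estimator, the Claim cannot be rescued by another loss, another penalty or a second testing stage.

\subsection{Detection consistency}

The corrected theorem rests on a deterministic description of $\hat A$. Put
\[
\theta=\frac{\ell}{w},\qquad \theta_-=\frac{\theta}{\sqrt{n\cmax}},\qquad \theta_+=\frac{\theta}{\sqrt{n\cmin}} .
\]

\begin{lemma}\label{lem:thr}
Under (A2), every minimizer of \eqref{eq:crit} satisfies
\[
\{t:\|Z^\top y_t\|>\theta\}\ \subseteq\ \hat A\ \subseteq\ \{t:\|Z^\top y_t\|\ge\theta\}.
\]
The first inclusion is an equality if $wn\gamma\cmin>1$, and in particular if $w=2$.
\end{lemma}

For the printed criterion, it follows that $\hat A=A$ if and only if $\|Z^\top\xi_t\|\le\theta$ for all $t\notin A$ and $\|Z^\top y_t\|>\theta$ for all $t\in A$. The threshold must therefore lie above the noise and below the jumps. This leads to the following replacement for (A3).
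\begin{itemize}
\item[(A3$'$)] $C\theta_-^2-8\log(5^KT)\to\infty$, and $M\exp\{-C(\Delta-\theta_+)_+^2/2\}\to0$.
\end{itemize}
The second requirement is void when $M=0$.

\begin{theorem}\label{th:main}
Under (A1) and (A2), for all $T$, $d$ and $K$,
\begin{equation}\label{eq:bound}
\Pr(\hat A\ne A)\le 2\cdot5^K\,T\exp\Big(-\frac{C\theta_-^2}{8}\Big)+2M\exp\Big(-\frac{C(\Delta-\theta_+)_+^2}{2}\Big).
\end{equation}
Consequently, both conclusions in \eqref{eq:concl} hold under (A1), (A2) and (A3$\,'$).
\end{theorem}

The theorem allows $M$ and $K$ to grow, changes to be adjacent, and the errors to have any dependence compatible with (A1). In the notation of (A3) and the customary normalization, the repair consists of turning two upper bounds into lower bounds.

\begin{corollary}\label{cor:poly}
Let $w=1/n$ and $\ell=\sqrt d\,\lambda\eta$. Assume (A1) with $C$ fixed and (A2), and let $\cmin,\cmax$ lie between two positive constants. If
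\[
\lambda\eta\ge c\,n^{-q}\qquad\text{and}\qquad \alpha^0_*\ge\gamma\lambda\eta+c\,n^{-q}
\]
for some constants $c>0$ and $q\in[0,1/2)$, then \eqref{eq:concl} holds.
\end{corollary}

\begin{remark}
The assumption $\beta_t\in V$ is not essential to Theorem \ref{th:main}. If truncating the basis violates it, the same proof gives \eqref{eq:bound} with $\Delta=\min_{t\in A}\|P\beta_t\|$, on using $P\beta_t$ in place of $\beta_t$ to define the unit vector for a missed change.
\end{remark}

\subsection{Optimality of the signal condition}

Let $\kappa=\sqrt{\cmax/\cmin}$ be the condition number of $Z$.

\begin{theorem}\label{th:opt}
\begin{itemize}
\item[(i)] Assume (A1) and (A2), and tune the method so that $C\theta_-^2=16\log(5^KT)$. If $C\Delta^2\ge(4\kappa+2)^2\log(5^KT)$, then $\Pr(\hat A\ne A)\le4/(5^KT)$.
\item[(ii)] Let $C,\delta>0$ satisfy $C\delta^2\le\max\{K/2,\log(T+1)\}$. For every estimator $\tilde M$ there is a model satisfying (A1) with constant $C$, whose nonzero jumps all lie in $V$ and have norm $\delta$, such that $\Pr(\tilde M\ne M)\ge1/2$.
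\end{itemize}
\end{theorem}

Since $\max\{K/2,\log(T+1)\}\ge\frac15\log(5^KT)$, the two parts match up to a constant factor when $\kappa$ is bounded. Part (ii) concerns the whole class allowed by (A1), and its proof uses dependent errors. It makes no assertion about smaller classes, such as independent Gaussian errors.

\begin{remark}
The tuning in (i) is available with $\kappa\le\sqrt2$ when $Z=BL^{-1}$. Let $\Lambda=\max_{a\neq0}\|B''a\|^2/\|Ba\|^2$. The Rayleigh quotient of $Z^\top Z$ at $La$ equals $\|Ba\|^2/(\lambda\|Ba\|^2+\eta\|B''a\|^2)$, so $\kappa^2\le1+\eta\Lambda/\lambda$. First fix $\eta/\lambda$ with $\eta\Lambda/\lambda\le1$. Multiplying $(\lambda,\eta)$ by $s>0$ preserves $\kappa$, and multiplies $\theta_-$ by $s^{3/2}$ if $\ell=\lambda$, or by $s^{5/2}$ if $\ell=\sqrt d\,\lambda\eta$. So $\theta_-$ can be given any positive value. Finally, choose $\gamma$ to satisfy (A2).
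\end{remark}

\section{Conclusions}

The consistency theorem of \cite{fangliu} does not hold under its printed assumptions. Once (A3) is replaced by (A3$'$), its conclusions follow from one observation: whether the GS stage selects $t$ is decided by the size of $Z^\top(f_t-f_{t-1})$ alone. The same observation explains why the method needs no spacing between changes, and why it gains nothing from long segments. Without a spacing condition, and for the noise class (A1), no method can work with jumps of smaller order. We have not examined the false discovery rate theorem of \cite{fangliu}, and our probability bounds do not cover a basis or tuning parameters chosen from the data.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:false}}

Assumption (A1) holds with $C=1/2$, and linear interpolation of the errors makes the curves continuous. The change point sets of the three models are $\{m\}$, $\{m,T\}$ and $\{m+1\}$, and every jump is the constant $\pm h$. Since $B''=0$, we have $L=\sqrt{\lambda d}$.

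If $Z=BL^{-1}$, then $\cmin=1/(n\lambda)$ and $\alpha_*^0=h\sqrt\lambda$ in all three models. Take $\lambda=n^{-4}$, $\eta=hn^2/3$ and $\gamma=3$, the value of $\gamma$ used in \cite{fangliu}. Then $\cmin=n^3$, $\alpha^0_*=\gamma\lambda\eta$ and $\lambda\eta\le\delta n^{-2}$, so (A2) and (A3) hold for every $q\in[0,1]$.

If $Z=BL$, take $\lambda=1$. The positive numbers $\cmin$ and $\alpha_*^0$ are common to the three models and do not depend on $\eta$ or $\gamma$. Take $\gamma=\max\{3,1/\cmin,n^2\alpha^0_*\}$ and $\eta=\alpha_*^0/\gamma\le n^{-2}$. Again (A2) and (A3) hold for every $q$.

For $i=2,3$, the means of models $1$ and $i$ differ in a single curve. The two data distributions are therefore Gaussian, with identity covariance and means at distance $h\sqrt d=\delta$. If $p_1,p_i$ are their densities, every event $E$ satisfies
\[
{\Pr}_1(E^c)+{\Pr}_i(E)\ge\int\min(p_1,p_i)=2\Phi(-\delta/2).
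\]
Take $E=\{|\tilde A|=1\}$ for $i=2$, and $E=\{\tilde A=\{m\}\}$ for $i=3$. In both cases $E^c$ is an error under model $1$ and $E$ is an error under model $i$. The lower bound does not depend on $n$, so the two error probabilities cannot both tend to zero. \qed

\subsection{Proof of Lemma \ref{lem:thr}}

Each summand of \eqref{eq:crit} involves one block only. With $z=Z^\top y_t$, the block $\hat\alpha_t$ therefore minimizes
\[
G(a)=\frac w2\|Za\|^2-w\,a^\top z+\rho(\|a\|),\qquad G(0)=0 .
\]
Integrating $1-u/(\gamma\ell)\le(1-u/(\gamma\ell))_+\le1$ gives $\ell r-r^2/(2\gamma)\le\rho(r)\le\ell r$.

If $\|z\|>\theta$, the upper bound gives, for small $r>0$,
\[
G\big(rz/\|z\|\big)\le w(\theta-\|z\|)\,r+\tfrac12wn\cmax r^2<0,
\]
so $\hat\alpha_t\ne0$. The lower bound gives, for every $a$,
\[
G(a)\ge w(\theta-\|z\|)\,\|a\|+\tfrac12\big(wn\cmin-1/\gamma\big)\|a\|^2 .
\]
The last coefficient is nonnegative by (A2) and $w\ge1/n$. If $\|z\|<\theta$, then $G(a)>0$ for all $a\ne0$, so $\hat\alpha_t=0$. The same holds for $\|z\|=\theta$ when that coefficient is positive. \qed

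\subsection{Proof of Theorem \ref{th:main}}

For a unit vector $v\in\R^d$, the variable $v^\top\xi_t$ is the inner product of $\epsilon$ with a vector of norm at most $\sqrt2$. Applying (A1) at levels increasing to $s$, we get
\begin{equation}\label{eq:tail}
\Pr(|v^\top\xi_t|\ge s)\le2e^{-Cs^2/2},\qquad s\ge0 .
\end{equation}
Since $Z$ has column space $V$, we have $\sqrt{n\cmin}\,\|Py_t\|\le\|Z^\top y_t\|\le\sqrt{n\cmax}\,\|Py_t\|$.

\emph{A missed change.} Let $t\in A$ and $v=\beta_t/\|\beta_t\|\in V$. If $t\notin\hat A$, Lemma \ref{lem:thr} gives
\[
\theta_+\ge\|Py_t\|\ge v^\top y_t\ge\Delta+v^\top\xi_t .
\]
By \eqref{eq:tail}, this has probability at most $2\exp\{-C(\Delta-\theta_+)_+^2/2\}$.

\emph{A false change.} Fix a maximal set $N$ of unit vectors of $V$ with mutual distances greater than $1/2$. The balls of radius $1/4$ about them are disjoint and lie in a ball of radius $5/4$ in $V$, so $|N|\le5^K$. By maximality, every unit vector of $V$ is within $1/2$ of $N$, so $\max_{v\in N}v^\top u\ge\|Pu\|/2$ for all $u\in\R^d$. Now let $t\notin A$, so that $y_t=\xi_t$. If $t\in\hat A$, Lemma \ref{lem:thr} gives $\|P\xi_t\|\ge\theta_-$, and hence $v^\top\xi_t\ge\theta_-/2$ for some $v\in N$. By \eqref{eq:tail}, this has probability at most $2\cdot5^K\exp(-C\theta_-^2/8)$.

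Summing over $t$ proves \eqref{eq:bound}. Under (A3$'$) both terms tend to zero, and $\hat A=A$ implies $\hat M=M$ and $d_H(\hat A,A)=0$. \qed

\subsection{Proof of Corollary \ref{cor:poly}}

Here $\theta=n\sqrt d\,\lambda\eta$, so
\[
\theta_-^2=\frac{nd(\lambda\eta)^2}{\cmax}\ge\frac{c^2d\,n^{1-2q}}{\cmax}.
\]
Next, $\Delta\ge\sqrt{nd\,\cmin}\,\alpha^0_*$, while (A2) gives $\theta_+\le\sqrt{nd\,\cmin}\,\gamma\lambda\eta$. Hence
\[
(\Delta-\theta_+)_+^2\ge c^2\cmin d\,n^{1-2q}.
\]
Since $K\le d$, $M\le T\le n$ and $q<1/2$, condition (A3$'$) holds, and Theorem \ref{th:main} applies. \qed

\subsection{Proof of Theorem \ref{th:opt}}

(i) The hypotheses give $\Delta\ge(\kappa+\frac12)\theta_-=\theta_++\theta_-/2$. Both exponentials in \eqref{eq:bound} are then at most $(5^KT)^{-2}$, and $M\le T$.

(ii) Let the columns of $U$ be an orthonormal basis of $V$. Let $J$ be uniform on $\{1,\dots,T\}$ and, independently, let $\zeta$ be uniform on $\{-1,1\}^K$. Define a centered random vector $S=(S_1,\dots,S_T)\in\R^n$ by
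\[
S_t=\frac{\delta}{\sqrt K}\,U\zeta\;1\{t=J\}.
\]
We first check that $S$ satisfies (A1). For a unit vector $v=(v_1,\dots,v_T)\in\R^n$, we have $v^\top S=\delta K^{-1/2}(U^\top v_J)^\top\zeta$.

Suppose that $C\delta^2\le K/2$. Hoeffding's inequality for signs states that $\Pr(|g^\top\zeta|>s)\le2\exp\{-s^2/(2\|g\|^2)\}$ for every nonzero $g\in\R^K$. Applied conditionally on $J$, it gives
\[
\Pr(|v^\top S|>s)\le2e^{-Ks^2/(2\delta^2)}\le2e^{-Cs^2}.
\]
Suppose instead that $C\delta^2\le\log(T+1)$. We have $(v^\top S)^2\le\delta^2\|v_J\|^2$ and $\mathbb E\|v_J\|^2=1/T$. By convexity, $e^{xu}\le1+u(e^x-1)$ for $u\in[0,1]$, so
\[
\mathbb E\,e^{C(v^\top S)^2}\le1+\frac{e^{C\delta^2}-1}{T}\le2 .
\]
Markov's inequality again gives (A1).

Let $\Pr_0$ be the model with mean zero and noise $S$, in which $M=0$. For each possible value $\sigma$ of $S$, let $\Pr_\sigma$ be the model with mean $\sigma$ and zero noise. It satisfies (A1) and has $M\ge1$, and its nonzero jumps lie in $V$ and have norm $\delta$. The law of the data under $\Pr_0$ is the average of their laws under the models $\Pr_\sigma$. Hence either $\Pr_0(\tilde M\ne0)\ge1/2$, or $\Pr_\sigma(\tilde M=0)\ge1/2$ for some $\sigma$. In both cases $\tilde M\neq M$ with probability at least $1/2$ in one of these models. \qed

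\end{document}
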